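# Characterizing Fractional-Order Stationary Bias under Random Communication in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When every round has the same number of local steps, the stationary mean of SCAFFOLD is displaced from the minimizer by a $\gamma/N$ term and a client-independent $\gamma^2$ term, where $\gamma$ is the step size and $N$ the number of clients. Does this description survive if a coin decides when the clients communicate? We answer this question for Scaffnew, the federated form of ProxSkip, with a common smooth strongly convex objective and bounded additive noise. For every fixed communication probability $p\le0.45$, the second-order term is followed by a term of non-integer order $\gamma^{\alpha(p)}$. The exponent $\alpha(p)\in(2,3)$ solves $\mathbb E|1-pH|^\alpha=1$ for a geometric round length $H$. Its coefficient depends on the objective arbitrarily far from the minimizer, and it can be nonzero when SCAFFOLD and FedAvg are exactly unbiased. As $p\to0$, the two terms nearly cancel and leave a logarithm, giving a client-independent bias of order $\gamma^{3/2}\log(1/\gamma)$ at the accelerated tuning. We also compute a transition at $p\asymp\gamma\log(1/\gamma)$, below which any number of clients has the leading bias of one isolated client. All expansions are multidimensional and uniform in $N$.

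## 1 Introduction

Control variates let federated clients take many local steps without drifting toward their own minimizers. SCAFFOLD [3] refreshes its controls after a fixed number $H$ of steps. Scaffnew [4] uses the same local step, but communicates with probability $p$ after each one and normalizes the control refresh by the mean round length $1/p$. It is commonly viewed as a randomized version of SCAFFOLD.

With stochastic gradients and a constant step size, the global model settles into a stationary law whose mean need not be the minimizer. For SCAFFOLD with identical objectives, Tang and Peng [1] proved that the displacement is

$$
\frac{\gamma}{N}B_{11}-\gamma^2\frac{(H-1)(5H-1)}{12H}A^{-1}T[C]+O\!\left(\frac{\gamma^2}{N}+\gamma^3\right).\tag{1}
$$

Here $A$ and $T$ are the second and third derivatives at the minimizer, $C$ is the noise covariance, and $\gamma B_{11}$ is the leading bias of single-client SGD.

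We ask what replaces (1) when $H$ is random. One might expect a weighted average of its coefficients. However, (1) rests on an exact cancellation: the refresh removes the previous control. In Scaffnew, the previous control is instead multiplied by $1-pH$. Products of these factors produce rare, large disagreements between clients, and these change the form of the expansion.

We contribute the following.

- **A fractional-order term.** For fixed $p$, we identify the second-order coefficient, which is quadratic in the mean round length, and the next term, whose order is $\gamma^{\alpha(p)}$ and whose coefficient is nonlocal.
- **A formula uniform in the communication probability.** We resolve the cancellation between these two terms as $p\to0$, including at the accelerated choice $p=\sqrt{\mu\gamma}$ of [4].
- **The threshold for client averaging.** We locate the scale at which averaging stops reducing the first-order bias and compute the whole transition curve.

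**Significance and scope.** The objective is smooth and strongly convex, and the noise is bounded, so these effects are caused by the communication rule. We keep the objective and noise assumptions of [1], which makes the results directly comparable with (1).

## 2 Related work

**Stationary-bias characterization.** Expansions of the stationary mean go back to work on constant-step SGD [7] and were developed for FedAvg and SCAFFOLD in [5, 6]. The closest results are those of Tang and Peng. They identify the client-independent coefficient in [1], and they treat deterministic control gains and the finite-client factor $1-1/N$ in [2]. Both papers fix the round length. We borrow their use of stationary gradient balance and of deleting one noise input at a time.

For stochastic ProxSkip, [4, 8] give mean-square upper bounds. Guo et al. [9] prove linear speedup for a version with damped averaging. These analyses do not identify the stationary mean. Our energy identity (A.2) is the matrix form of the Lyapunov calculation in [4].

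| Analysis | Round length | Stationary conclusion |
|---|---|---|
| [5, 6] | fixed | first-order bias |
| [1, 2] | fixed | second-order bias |
| [4, 8, 9] | geometric | mean-square upper bounds |
| This work | geometric | second-order and fractional bias terms, and the regimes $p\to0$ |

**Heavy tails and non-integer exponents.** Power-law tails of random affine recursions are classical [11, 12]. The telescoping and tilting argument in Appendix B.1 is Goldie's [12]. In optimization, such tails have been derived from random Hessians [13, 14] and studied under random step sizes [15]. There the multiplier approaches the identity as the step size vanishes, whereas $1-pH$ does not depend on the step size. A bias of order $\sqrt\gamma$ is known for nonsmooth stochastic approximation [10]. The nearest analogue of our exponent is the Derrida–Hilhorst singularity for products of random matrices [16, 17], where a moment equation also determines a non-integer power. We know of no earlier occurrence of this phenomenon in the bias of a method applied to a smooth objective.

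## 3 Setting and preliminaries

### 3.1 Objective and stochastic-gradient model

There are $N\ge2$ clients with a common objective $f\in C^5(\mathbb R^d)$. We assume $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, bounded derivatives of orders three to five, and $\nabla f(0)=0$.

The noise vectors $\varepsilon_{c,k}$ are independent across clients $c$ and steps $k$. They are centered, have covariance $C$, and satisfy $|\varepsilon_{c,k}|\le K_\varepsilon$. Their laws may depend on $c$ and $N$, but not on $k$ or $\gamma$.

Angle brackets denote averages over clients. Put

$$
A=\nabla^2f(0),\qquad T=\nabla^3f(0),\qquad S_C=\int_0^\infty e^{-tA}Ce^{-tA}dt,\qquad B_{11}=-\tfrac12A^{-1}T[S_C],
$$

where $T[S]_i=\sum_{j,l}T_{ijl}S_{jl}$ and $T[y,z]=T[yz^\top]$. Thus $AS_C+S_CA=C$.

### 3.2 Scaffnew updates

Client $c$ holds a model $\theta_c$ and a control $\xi_c$, with $\langle\xi\rangle=0$. Each step computes

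$$
\hat\theta_c=\theta_c-\gamma\{\nabla f(\theta_c)+\xi_c+\varepsilon_c\}\tag{2}
$$

and draws one independent coin $\omega\sim\mathrm{Bernoulli}(p)$, $0<p<1$, shared by all clients. Then

$$
(\theta_c^+,\xi_c^+)=
\begin{cases}
(\hat\theta_c,\ \xi_c),&\omega=0,\\[2pt]
\big(\langle\hat\theta\rangle,\ \xi_c+\frac p\gamma(\hat\theta_c-\langle\hat\theta\rangle)\big),&\omega=1.
\end{cases}\tag{3}
$$

Communicating after exactly $1/p$ steps instead gives SCAFFOLD as formulated in [1].

### 3.3 Stationary mean bias and coefficient notation

For $\gamma\le1/L$, the chain has a unique invariant law (Lemma A.2). We study $b=\mathbb E\langle\theta\rangle$ under this law. Since $\langle\hat\theta\rangle$ is independent of the current coin, $b$ is also the mean of the broadcast model.

Let $b^{\rm mb}$ be the stationary mean of minibatch SGD, $z^+=z-\gamma\{\nabla f(z)+\langle\varepsilon\rangle\}$. Lemma A.3 gives

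$$
b^{\rm mb}=\frac\gamma NB_{11}+O(\gamma^2/N).\tag{4}
$$

The round length has law $\mathbb P(H=n)=p(1-p)^{n-1}$ for $n\ge1$. Define

$$
M=1-pH,\qquad \rho_p(s)=\mathbb E|M|^s,\qquad m=\int_0^\infty(1-t)^2\log|1-t|\,e^{-t}dt\approx0.606.
$$

Let $\alpha=\alpha(p)$ be the unique root of $\rho_p(\alpha)=1$ in $(2,\infty)$. By Lemma A.1,

$$
\alpha(p)<3\quad\text{and}\quad\alpha(p)=2+p/m+O(p^2)\qquad\text{for }p\le0.45.\tag{5}
$$

Throughout, $\gamma$ is sufficiently small. Constants may depend on $d,\mu,L,K_\varepsilon$ and the derivative bounds. They never depend on $N$, and they depend on $p$ only when $p$ is declared fixed. Every $o(\cdot)$ is uniform in $N$.

## 4 Main results

We first fix $p$ and then let it decrease with $\gamma$. The proofs are in Appendices A–C.

### 4.1 A fractional bias scale

Set $e_{c,k}=\varepsilon_{c,k}-\langle\varepsilon_k\rangle$ and $Q_c=-p\sum_{k=1}^He_{c,k}$. Let $\Xi_c$, independent of $(M,Q_c)$, solve

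$$
\Xi_c\overset d=M\Xi_c+Q_c.\tag{6}
$$

For $2<\alpha<3$, define

$$
\varphi(y)=\nabla f(y)-Ay-\tfrac12T[y,y],\qquad \mathcal I(y)=\int_{\mathbb R}\frac{\varphi(ty)}{|t|^{1+\alpha}}\,dt.
$$

The integral converges because $|\varphi(y)|\le K\min(|y|^3,|y|^2)$.

**Theorem 4.1 (Fractional-order expansion).** *Fix $p$ with $\alpha=\alpha(p)<3$, for example any $p\le0.45$. As $\gamma\to0$,*

$$
\boxed{\,b=b^{\rm mb}-\gamma^2\Big(1-\frac1N\Big)\frac{1-p}{p^2}A^{-1}T[C]+\gamma^\alpha B_{\alpha,N}+o(\gamma^\alpha),}\tag{7}
$$

*where the coefficient*

$$
B_{\alpha,N}=-\frac{\mathbb E(H-1)^\alpha}{2\rho_p'(\alpha)}\,A^{-1}\big\langle\mathbb E[\mathcal I(M\Xi_c+Q_c)-\mathcal I(M\Xi_c)]\big\rangle\tag{8}
$$

*is bounded uniformly in $N$. If $\alpha>3$, the last two terms of (7) are replaced by $O(\gamma^3)$. If $\alpha=3$, they are replaced by $O(\gamma^s)$ for every $s<3$.*

With $\bar H=1/p$, the second-order prefactor is $\bar H(\bar H-1)$. The corresponding prefactor in (1) grows only like $5H/12$. The next result shows that the fractional term does occur.

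**Corollary 4.2 (Nonvanishing).** *In Theorem 4.1, let $\alpha<3$ and $f(y)=\frac12y^\top Ay+\Psi(a^\top y)$, with $\Psi'(0)=\Psi''(0)=0$ and $a^\top Ca>0$. Then*

$$
B_{\alpha,N}=-c_N\left(\int_{\mathbb R}\frac{\Psi'(t)-\frac12\Psi'''(0)t^2}{|t|^{1+\alpha}}\,dt\right)A^{-1}a,\qquad 0<\inf_Nc_N\le\sup_Nc_N<\infty.
$$

**Proposition 4.3 (Nonlocality).** *Let $C\ne0$ and $R>0$. There is an admissible objective, quadratic on $\{|y|\le R\}$, with both of the following properties for all $N\ge2$.*

1. *Minibatch SGD, and FedAvg and SCAFFOLD with any fixed $H$, have exactly zero stationary bias for small $\gamma$.*
2. *For every fixed $p\le0.45$, Scaffnew has $|b|\asymp\gamma^{\alpha(p)}$.*

Standard Richardson–Romberg extrapolation cannot improve this order. With $k$ distinct step sizes $c_i\gamma$, its weights make $s\mapsto\sum_iw_ic_i^s$ vanish at $s=1,\dots,k-1$. A nonzero sum of $k$ exponentials has at most $k-1$ real zeros, so it does not vanish at $\alpha$.

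### 4.2 Rare communication and a logarithmic bias

As $p\to0$, the exponents $2$ and $\alpha$ merge, and their terms must be treated together.

**Theorem 4.4 (Uniform crossover).** *Let $\ell=\min\{1/p,\log(1/\gamma)\}$. There is $c_0>0$ such that, uniformly over $p\le0.45$ with $\gamma\ell\le c_0p$,*

$$
b=\frac\gamma NB_{11}-\Big(1-\frac1N\Big)\frac{\gamma^2}{p^2}\left\{1-\Big(\frac\gamma{\sqrt p}\Big)^{\alpha(p)-2}\right\}A^{-1}T[C]+O\!\left(\frac{\gamma^2}p+\frac{\gamma^3\ell^2}{p^2}\right).\tag{9}
$$

*In particular, for $p=\sqrt{\mu\gamma}$,*

$$
b=\frac\gamma NB_{11}-\Big(1-\frac1N\Big)\frac{3\,\gamma^{3/2}\log(1/\gamma)}{4m\sqrt\mu}A^{-1}T[C]+O(\gamma^{3/2}).\tag{10}
$$

The scalar multiplying $A^{-1}T[C]$ in (9) has order $\gamma^2\ell/p$. It therefore dominates the remainder whenever $p\to0$ and $\gamma\ell/p\to0$. Substituting $p=\sqrt{\mu\gamma}$ into the second-order term of (7) alone would wrongly predict a client-independent bias of order $\gamma$.

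### 4.3 The transition to single-client bias

**Theorem 4.5 (Loss of client averaging).**

*(i) If $\gamma\to0$ and $(\gamma/p)\log(1/\gamma)\to\lambda\in(0,\infty)$, then*

$$
\frac b\gamma=\frac1NB_{11}-\frac12\Big(1-\frac1N\Big)A^{-1}T\!\left[\int_0^{\lambda/m}e^{-tA}Ce^{-tA}dt\right]+o(1).\tag{11}
$$

*(ii) There are $c,K>0$ such that, for all $p\in(0,1)$,*

$$
|b-\gamma B_{11}|\le K\gamma^{1+c\min(1,\gamma/p)}.\tag{12}
$$

As $\lambda$ increases from $0$ to $\infty$, (11) moves from $B_{11}/N$ to $B_{11}$. By (12), holding $\gamma/p$ fixed removes the entire first-order benefit of averaging, however small the fixed value is.

## 5 Why random rounds change the stationary bias

This section explains the formulas informally. The proofs do not depend on it.

### 5.1 The refresh retains the previous control

Summing (2) over one round and ignoring differences between the client gradients gives $\xi_c^+=M\xi_c+Q_c$. For SCAFFOLD, $M=0$. For Scaffnew, $\mathbb EM=0$ but $\mathbb EM^2=1-p$. The control thus forgets its mean in one round, while its second moment persists for about $1/p$ rounds. This accounts for the extra factor $1/p$ in (7).

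### 5.2 Rare excursions leave the Taylor region

The solution of (6) has tail index $\alpha$. A client therefore moves a distance of order one from the server with probability of order $\gamma^\alpha$. At that distance, the Taylor polynomial at the minimizer no longer describes the gradient. The integral $\mathcal I$ records the resulting correction.

### 5.3 Three horizons compete

For small $p$, each past round adds about $2\gamma^2C/p$ to the local second moment. The contribution from $j$ rounds ago is carried by events on which the displacement is about $(\gamma/\sqrt p)e^{mj}$. It stops generating bias when it decays, when it leaves the Taylor region, or when curvature damps it. The earliest of these three horizons sets the regime.

| Range of $p$ | Horizon in rounds | Scale of $b-b^{\rm mb}$ |
|---|---|---|
| $p\gg1/\log(1/\gamma)$ | $1/p$ | $\gamma^2/p^2$ |
| $\gamma\log(1/\gamma)\ll p\ll1/\log(1/\gamma)$ | $m^{-1}\log(\sqrt p/\gamma)$ | $(\gamma^2/p)\log(1/\gamma)$ |
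| $p\ll\gamma\log(1/\gamma)$ | $\max(1,p/\gamma)$ | $\gamma$ |

## 6 Worked example

**Design and rationale.** We evaluate the formulas on the main test objective of [1], which has the form in Corollary 4.2 with $\Psi'(t)=\frac14\log\cosh t$. We compare $H=4$ with $p=1/4$, so the expected communication costs agree. The comparison is analytical, and we report no simulations.

**Results and interpretation.** As $N\to\infty$, the prefactors of $-\gamma^2A^{-1}T[C]$ are $3/4$ for FedAvg, $19/16$ for SCAFFOLD, and $12$ for Scaffnew. Since $\log\cosh t<t^2/2$ for $t\ne0$, the fractional term is nonzero and points opposite to the second-order term. Its exponent is $\alpha(1/4)\approx2.48$. Hence $(b-b^{\rm mb})/\gamma^2$ approaches its limit at a rate of about $\gamma^{0.48}$, and an extrapolation linear in $\gamma$ would be misspecified.

## 7 Conclusion and future directions

Randomizing the communication times changes the form of the stationary bias. It introduces a nonlocal term of fractional order, a logarithm at the accelerated tuning, and a transition beyond which additional clients do not reduce the leading bias.

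Three questions remain open here.

- **Remainder rates:** Can the $o(\gamma^\alpha)$ term in (7) be quantified?
- **Heterogeneous curvature:** What replaces (11) when the client Hessians differ?
- **Schedule design:** Which round-length laws and control gains minimize the bias at a given convergence rate?

## Appendix A Common estimates and reduction to a linear recursion

### A.1 Notation and stationary inputs

Assume $\gamma\le\min(1/L,e^{-2})$, and put

$$
\tau=\frac\gamma p,\quad\delta=\frac\gamma{\sqrt p},\quad P=I-\gamma A,\quad C_N=\Big(1-\frac1N\Big)C,\quad\psi(y)=\nabla f(y)-Ay.
$$

Write $x=\langle\theta\rangle$, $y_c=\theta_c-x$ and $u_c=\tau\xi_c$. Each $e_{c,k}$ has covariance $C_N$. For client arrays, let $|y|_N^2=\langle|y_c|^2\rangle$. The symbol $\|\cdot\|_q$ is the $L^q$ norm, taken with $|\cdot|_N$ for arrays.

Let $h(t)=\min(t^2,t)$ for $t\ge0$. For $1\le q\le2$, we have $h(t)\le t^q$ and $\min(1,t)\le t^{q-1}$. The map $t\mapsto h(\sqrt t)$ is concave and subadditive, and $h(t+t')\le2h(t)+2h(t')$.

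The filter $(\mathcal SX)_k=\gamma\sum_{n\ge1}(1-\gamma\mu)^{n-1}X_{k-n}$ has total weight $1/\mu$. We repeatedly use $\mathbb P(pH>t)\le e^{1-t}$ and the standard bound

$$
\Big\|\sum_iX_i\Big\|_k\le K_k\Big(\sum_ic_i^2\Big)^{1/2}\quad\text{for independent centered vectors with }|X_i|\le c_i.\tag{A.1}
$$

**Lemma A.1 (The exponent).** *We have $\rho_p(1)\le2/e$ and $\rho_p(2)=1-p$. For $p\le0.45$, (5) holds and $\alpha-2\le10p$.*

*Proof.* With $k=\lfloor1/p\rfloor$, memorylessness gives
$$\rho_p(1)=2\mathbb E(pH-1)_+=2kp(1-p)^k\le2/e.$$
Also $\rho_p(2)=\operatorname{Var}(pH)=1-p$. As $\rho_p$ is convex and unbounded, $\alpha$ exists and is unique.

Keeping only $H=1$ in the positive part of $M$ gives
$$\rho_p(3)\ge\mathbb E(pH-1)^3+2p(1-p)^3=(1-p)(2-p)+2p(1-p)^3.$$
The right side decreases on $(0,1/2)$ and exceeds $1.002$ at $p=0.45$. Hence $\alpha<3$, which gives $\alpha-2\le10p$ when $p\ge0.1$. For $p<0.1$, this bound follows from convexity and $\rho_p'(2)\ge\rho_p(2)-\rho_p(1)>0.1$.

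Finally, realize $H=\lceil E/|\log(1-p)|\rceil$ with $E$ standard exponential. Then $|pH-E|\le Kp(1+E)$, so $\rho_p'(2)=m+O(p)$. Since $\rho_p''\le K$ on $[2,3]$, we get $p=\rho_p(\alpha)-\rho_p(2)=(m+O(p))(\alpha-2)$. ∎

**Lemma A.2 (Energy identity).** *Replace $\nabla f(\theta_c)+\varepsilon_c$ in (2) by arbitrary vectors $\mathsf d_c$ chosen before the coin is drawn. Then*

$$
\mathbb E_\omega\langle\theta^+\theta^{+\top}+u^+u^{+\top}\rangle=\langle(\theta-\gamma\mathsf d)(\theta-\gamma\mathsf d)^\top\rangle+(1-p^2)\langle uu^\top\rangle.\tag{A.2}
$$

*Scaffnew has a unique invariant law, realized by a square-integrable function of past inputs, and*

$$
\mathbb E|\theta|_N^2\le K\gamma,\qquad Ab=-\mathbb E\langle\psi(\theta_c)\rangle,\qquad|b|\le K\gamma.\tag{A.3}
$$

*Proof.* When $\omega=1$, the array $\theta^+$ is constant, $u^+$ has zero sum, and $\theta^++u^+=\hat\theta+u$. The left side of (A.2) is therefore
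$$\langle\hat\theta\hat\theta^\top+p\hat\theta u^\top+pu\hat\theta^\top+uu^\top\rangle.$$
Now use $\hat\theta+pu=\theta-\gamma\mathsf d$.

The update is linear in $(\theta,u,\mathsf d)$, so (A.2) also applies to differences of chains with shared coins. The map $y\mapsto y-\gamma\nabla f(y)$ is $(1-\gamma\mu)$-Lipschitz. Chains with shared inputs thus contract in mean square by the factor $\max\{(1-\gamma\mu)^2,1-p^2\}$. Backward iteration gives the stationary solution, and contraction gives uniqueness.

In stationarity, the trace of (A.2) gives $\mathbb E|\theta|_N^2\le(1-\gamma\mu)^2\mathbb E|\theta|_N^2+\gamma^2\operatorname{tr}C$. Averaging (2) gives $\mathbb E\langle\nabla f(\theta_c)\rangle=0$. Since $|\psi(y)|\le K|y|^2$, (A.3) follows. ∎

From now on, all chains are stationary and share the same inputs. A superscript $\circ$ marks a chain run on the quadratic objective $\frac12y^\top Ay$. In particular,
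$$\langle\theta^\circ_k\rangle=z_k^\circ=-\gamma\sum_{n\ge1}P^{n-1}\langle\varepsilon_{k-n}\rangle.$$

**Lemma A.3 (Minibatch chain).** *We have $|z|\le K_\varepsilon/\mu$ and $|z-z^\circ|\le K\mathcal S|z|^2$. For each fixed $k$, $\|z\|_k+\|z^\circ\|_k\le K\sqrt{\gamma/N}$ and $\|z-z^\circ\|_k\le K\gamma/N$. Moreover, (4) holds.*

*Proof.* The first bound follows from $|z^+|\le(1-\gamma\mu)|z|+\gamma K_\varepsilon$. The difference $z'=z-z^\circ$ satisfies
$$z'^+=Pz'-\gamma\psi(z)=z'-\gamma\{\nabla f(z)-\nabla f(z^\circ)\}-\gamma\psi(z^\circ).$$
Hence $|z'|\le K\min(\mathcal S|z|^2,\mathcal S|z^\circ|^2)$. Applying (A.1) to $z^\circ$ gives the moment bounds.

By independence, third mixed moments of $z^\circ$ at any three times are $O(\gamma^2/N^2)$. Up to an $L^2$ error $O((\gamma/N)^{3/2})$, the vector $z'_0$ equals $-\frac\gamma2\sum_nP^{n-1}T[z^\circ_{-n},z^\circ_{-n}]$. Thus $\mathbb E[z^\circ z'^\top]$ and $\mathbb E z^{\otimes3}$ are $O(\gamma^2/N^2)$. Taylor expansion gives
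$$Ab^{\rm mb}=-\mathbb E\psi(z)=-\tfrac12T[\Sigma]+O(\gamma^2/N^2),\qquad\Sigma=\mathbb Ez^\circ z^{\circ\top}.$$
Finally, $\Sigma=P\Sigma P+\gamma^2C/N$ implies $\Sigma=(\gamma/N)S_C+O(\gamma^2/N)$. ∎

### A.2 Propagation of client disagreement

Let $g_c=\nabla f(\theta_c)-\langle\nabla f(\theta)\rangle$, so that $|g|_N\le L|y|_N$. The updates give

$$
\binom{y^+}{u^+}=J_\omega\binom{y-\gamma(g+e)}{u},\qquad J_0=\begin{pmatrix}1&-p\\0&1\end{pmatrix},\quad J_1=\begin{pmatrix}0&0\\1&1-p\end{pmatrix}.\tag{A.4}
$$

Put $J^{(n)}=J_{\omega_{-1}}\cdots J_{\omega_{-n}}$. Read backward from time $-1$, the coins consist of $G$ zeros followed by blocks, each a one and then $H_j-1$ zeros. The variables $G+1,H_1,H_2,\dots$ are independent copies of $H$.

Set $\Pi_j=\prod_{i\le j}(1-pH_i)$, with $\Pi_0=1$. For $n\le G$, we have $J^{(n)}=J_0^n$. For $n=G+H_1+\dots+H_j+i$ with $1\le i\le H_{j+1}$, multiplication gives

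$$
J^{(n)}=\Pi_j\binom{-pG}{1}\,(1,\ 1-pi).\tag{A.5}
$$

**Lemma A.4.** *For $1\le q\le2$, let $\kappa_n=\mathbb E\|J^{(n)}\|^q$. Then*

$$
\sum_{n\ge0}\big(\kappa_n+\kappa_n^{1/q}+\kappa_n^{1/2}\big)\le\frac K{p(2-q+p)}.
$$

*Proof.* Let $\chi=1-\rho_p(q)$. Convexity gives
$$\chi\ge(2-q)(1-2/e)+(q-1)p\ge c(2-q+p).$$
For $0\le\beta\le1/2$, we have $\mathbb E[e^{\beta pH}|M|^q]\le1-\chi+K\beta$. Choose $\beta=c'\chi$ so that this is at most $1-\chi/2$. Summing (A.5) block by block and using independence,
$$\sum_ne^{\beta pn}\kappa_n\le\frac Kp\Big(1+\sum_{j\ge0}(1-\chi/2)^j\Big)\le\frac K{p\chi}.$$
Conclude with $\kappa_n^{1/2}\le e^{\beta pn}\kappa_n+e^{-\beta pn}$ and $\kappa_n^{1/q}\le\kappa_n+\kappa_n^{1/2}$. ∎

Define the *free chain* $(Y,U)$ as the stationary solution of (A.4) with $g=0$. Since $\kappa_n\to0$, unrolling gives

$$
\binom{Y_0}{U_0}=-\gamma\sum_{n\ge1}J^{(n)}\binom{e_{-n}}0,\qquad y_0-Y_0=-\gamma\sum_{n\ge1}J^{(n)}_{11}g_{-n}.\tag{A.6}
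$$

The matrix $J^{(n)}$ is independent of the state at time $-n$, and hence of $g_{-n}$.

### A.3 Reduction of the bias to the free chain

For a zero-sum array $y$, let $w(x,y)=\langle\nabla f(x+y_c)\rangle-\nabla f(x)$. The term linear in $y$ averages to zero. The derivative bounds on $f$ therefore give $\|\partial_xw\|\le K$ and

$$
\begin{aligned}
\|\partial_x^jw(x,y)\|&\le K\langle h(|y_c|)\rangle\le Kh(|y|_N),&&j=0,1,2,\\
\|\partial_x^jw(x,y)-\partial_x^jw(x,y')\|&\le K|y-y'|_N\min(1,|y|_N+|y'|_N),&&j=0,1.
\end{aligned}\tag{A.7}
$$

Since $x^+=x-\gamma\{\nabla f(x)+\langle\varepsilon\rangle+w(x,y)\}$, the difference $D=x-z$ obeys

$$
|D|\le\mathcal S|w(x,y)|.\tag{A.8}
$$

**Proposition A.5.** *There is $c_0>0$ such that, for all $p\in(0,1)$ with $\tau\ell\le c_0$,*

$$
b=b^{\rm mb}-A^{-1}\mathbb E\langle\psi(Y_c)\rangle+O(\gamma^3\ell^2/p^2).
$$

*Proof.* Set
$$q=2-\frac1{\log(1/\gamma)},\qquad v=\frac{\gamma^2\ell}p,\qquad r=\tau\ell v=\frac{\gamma^3\ell^2}{p^2}.$$
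Then $\gamma^q=e\gamma^2$ and $\gamma v+v^2\le2r$, and the sum in Lemma A.4 is at most $K\ell/p$.

*Step 1: coupling.* Let $\sigma^2=\gamma^2\sum_n\|J^{(n)}\|^2$. Since $q\le2$, we have $\mathbb E\sigma^q\le\gamma^q\sum_n\kappa_n\le Kv$. Conditionally on the coins, (A.1) gives
$$\mathbb E\big[|Y_0|_N^4+|U_0|_N^4\mid\omega\big]\le K\sigma^4.$$
Hence $\|Y\|_q^q+\|U\|_q^q\le Kv$.

By (A.6), $\|y-Y\|_q\le K\tau\ell\|y\|_q$. For small $c_0$, absorption yields $\|y-Y\|_q\le K\tau\ell v^{1/q}$. Hölder's inequality then shows that
$$\zeta:=|y-Y|_N\min(1,|y|_N+|Y|_N)\quad\text{satisfies}\quad\mathbb E\zeta\le Kr.$$
With $W=h(|Y|_N)$, (A.7) and (A.8) give $|D|\le K\mathcal S(W+\zeta)$.

*Step 2: products involving $D$.* Let $\widetilde W=\min(W,1/\gamma)$. Then
$$\mathbb EW\le Kv,\qquad\mathbb E(W-\widetilde W)\le\gamma^{q-1}\|Y\|_q^q\le K\gamma v.$$
On $[0,1/\gamma]$, we have $t^2\le et^q$. In particular, $\mathbb E\widetilde W^2\le Kv$.

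Restart the free chain from zero at time $0$, and mark the restarted variables with a prime. They are independent of $\widetilde W_0$, and $\|Y_n-Y_n'\|_q^q\le K\kappa_nv$. Since $\widetilde W$ is a Lipschitz function of $Y$ with values in $[0,1/\gamma]$, we get $\mathbb E|\widetilde W_n-\widetilde W_n'|^2\le K\kappa_nv$. Cauchy–Schwarz bounds the covariance and gives
$$\mathbb E\widetilde W_0\widetilde W_n\le Kv^2+Kv\kappa_n^{1/2}.$$

Consequently, $X=\mathcal S\widetilde W$ satisfies $\mathbb EX^2+\mathbb EX\widetilde W\le K(v^2+\gamma v\ell/p)\le Kr$. Also $|D|\le K(X+X')$, where $X'=\mathcal S(\zeta+W-\widetilde W)$ has mean $O(r)$. Thus

$$
\mathbb Eh(|D|)+\mathbb E[|D|\min(1,W)]\le K\,\mathbb E[X^2+X\widetilde W+X']\le Kr.\tag{A.9}
$$

*Step 3: products involving $z$.* The process $z$ is independent of the coins, and $\mathbb E[W_0^2\mid\omega]\le K\sigma^{2q}$. Conditional Cauchy–Schwarz gives, for all times $i,j,k$,

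$$
\mathbb E[|z_i||z_j|W_k]\le K\gamma v.\tag{A.10}
$$

We claim that, for $F=w(0,\cdot)$ or $F=\partial_xw(0,\cdot)$ and all $i$,

$$
\|\mathbb E[z_i\otimes F(Y_0)]\|\le Kr.\tag{A.11}
$$

By Lemma A.3 and (A.10), we may replace $z_i$ by $z_i^\circ$. Noise at times $\ge0$ is independent of $Y_0$. For $n\ge1$, let $Y^{[n]}$ be $Y_0$ with the term in $e_{-n}$ deleted. It is independent of $\varepsilon_{-n}$ and satisfies the same moment bound as $Y_0$. By (A.7) and Hölder's inequality,
$$\|\mathbb E[\langle\varepsilon_{-n}\rangle\otimes F(Y_0)]\|\le K\,\mathbb E\|F(Y_0)-F(Y^{[n]})\|\le K\gamma\kappa_n^{1/q}v^{1-1/q}\le K\kappa_n^{1/q}v.$$
Each $\langle\varepsilon_{-n}\rangle$ enters $z_i^\circ$ with weight at most $\gamma$. Summing over $n$ proves (A.11).

*Step 4: mean balance.* Taylor expansion and (A.7) give
$$D^+=PD-\gamma\{w(0,Y)+\mathcal E\},\qquad\mathcal E=T[z,D]+\partial_xw(0,Y)z+\mathcal R,$$
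where
$$|\mathcal R|\le K\{h(|D|)+|D|\min(1,W)+\zeta+|z|^2(|D|+W)\}.$$
We have $\mathbb E|\mathcal R|\le Kr$ by (A.9), (A.10), the bound $|D|\le K\mathcal S(W+\zeta)$, and boundedness of $z$.

Let $D^*_k=-\gamma\sum_{n\ge1}P^{n-1}w(0,Y_{k-n})$. Then
$$|D-D^*|\le\mathcal S|\mathcal E|\le K\mathcal S(|z||D|+|z|W+|\mathcal R|).$$
The same estimates give $\mathbb E[|z||D-D^*|]\le Kr$. By (A.11), both $\mathbb E[z\otimes D^*]$ and $\mathbb E[\partial_xw(0,Y)z]$ are $O(r)$.

Hence $\mathbb E\mathcal E=O(r)$, and stationarity yields $A\,\mathbb ED=-\mathbb Ew(0,Y)+O(r)$. Finally, $w(0,Y)=\langle\psi(Y_c)\rangle$. ∎

## Appendix B The fractional term and the crossover

Fix a client and drop its index. By (A.5) and (A.6),

$$
Y=-\gamma(G\,\Xi+E_G),\qquad\Xi=\sum_{j\ge0}\Pi_jQ_{j+1}.\tag{B.1}
$$

Here $Q_j$ is $-p$ times the sum of $e$ over block $j$, and $E_G=\sum_{n=1}^Ge_{-n}$. The vector $\Xi$ solves (6) and is independent of $(G,E_G)$.

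Since $\mathbb E[Q\mid H]=0$ and $\mathbb EQQ^\top=pC_N$, we have $\mathbb E\Xi\Xi^\top=\sum_j(1-p)^jpC_N=C_N$. Therefore

$$
\mathbb EYY^\top=\gamma^2\,\mathbb E(G^2+G)\,C_N=\frac{2\gamma^2(1-p)}{p^2}C_N.\tag{B.2}
$$

For $\phi\in\{\varphi,\psi\}$, define $\Delta_\phi(t)=\mathbb E[\phi(tM\Xi+tQ)-\phi(tM\Xi)]$. Iterating (6) gives

$$
\mathbb E\phi(t\Xi)=\sum_{j\ge0}\mathbb E\Delta_\phi(t\Pi_j).\tag{B.3}
$$

The boundary term vanishes because $|\phi(y)|\le K|y|^2$ and $\mathbb E\Pi_j^2\to0$.

### B.1 Proof of Theorem 4.1

For fixed $p$, Proposition A.5 has remainder $O(\gamma^3)$. Equation (B.2) supplies the second-order term, so it remains to evaluate $\mathbb E\varphi(Y)$.

If $2\le s\le3$ and $s<\alpha$, Minkowski's inequality in (B.1) gives $\|\Xi\|_s\le K$. Then $\mathbb E\varphi(Y)=O(\gamma^s)$, which settles the cases $\alpha\ge3$.

Now let $\alpha<3$. From $\|D\varphi(y)\|\le K\min(|y|^2,|y|)$ and $\mathbb E|\Xi|^2\le K$, we obtain

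$$
\mathbb E\varphi(Y)=\mathbb E\varphi(-\gamma G\Xi)+O(\gamma^3),\qquad\mathbb E|\varphi(tM\Xi+tQ)-\varphi(tM\Xi)|\le K\min(|t|^3,t^2),\tag{B.4}
$$

as well as $|\Delta_\varphi'(t)|\le K|t|$.

Put $k(t)=\Delta_\varphi(t)/|t|^\alpha$. Let $\widetilde{\mathbb E}$ denote expectation when the multipliers are independent with their law tilted by $|M|^\alpha$. Then (B.3) reads
$$|t|^{-\alpha}\mathbb E\varphi(t\Xi)=\sum_{j\ge0}\widetilde{\mathbb E}k(t\Pi_j),\qquad|k(t)|\le K\min(|t|^{3-\alpha},|t|^{2-\alpha}).$$

We use the renewal theorem on the line [18, XI.1 and XI.9] in the following form. Let $S_j$ be a random walk with non-arithmetic increments of mean $\bar m\in(0,\infty)$. Its expected number of visits to a unit interval is uniformly bounded. Moreover, for continuous $g$ with $|g(s)|\le Ke^{-c|s|}$,
$$\sum_j\mathbb Eg(S_j-s)\to\bar m^{-1}\int g\qquad(s\to\infty).$$

Under the tilted law, $\log|\Pi_j|$ has drift $\bar m=\rho_p'(\alpha)>0$. It is non-arithmetic, because the gaps between the possible increments $\log(pn-1)$ tend to zero.

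The sign of $\Pi_j$ is a symmetric two-state chain with flip probability in $(0,1)$, so its mean return time is two. Observed only when $\Pi_j>0$, the walk has drift $2\bar m$ by Wald's identity. This second walk is also non-arithmetic, since its increments include $\log(pn-1)+\log(pn'-1)$.

Write $k(t)=k(-|t|)+\mathbf 1_{t>0}\{k(t)-k(-t)\}$. Apply the renewal theorem to the first walk for the first term, and to the second walk for the second term. As $t\downarrow0$,

$$
|t|^{-\alpha}\mathbb E\varphi(t\Xi)\longrightarrow\frac1{2\bar m}\int_{\mathbb R}k(s)\frac{ds}{|s|}=\frac{\mathbb E[\mathcal I(M\Xi+Q)-\mathcal I(M\Xi)]}{2\rho_p'(\alpha)}.\tag{B.5}
$$

Fubini's theorem applies by (B.4). Exchanging the signs gives the same limit as $t\uparrow0$. The left side is bounded uniformly in $t$, by the bound on visits.

The walks depend only on $p$. As the client, $N$ and the noise laws vary, the functions $k$ share the envelope above and are equicontinuous on compact subsets of $\mathbb R\setminus\{0\}$. The Arzelà–Ascoli theorem and the bound on visits therefore make (B.5) uniform. Substituting $t=-\gamma G$ and using dominated convergence proves (7) and (8). ∎

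### B.2 Proofs of Corollary 4.2 and Proposition 4.3

For the objective in Corollary 4.2, a change of variables gives $\mathcal I(y)=\mathcal J|a^\top y|^\alpha a$, where $\mathcal J$ is the integral in the statement. For $\alpha>2$, there is $c_\alpha>0$ such that
$$|s+t|^\alpha\ge|s|^\alpha+\alpha|s|^{\alpha-2}st+c_\alpha|t|^\alpha\qquad(s,t\in\mathbb R).$$
Since $\mathbb E[Q\mid M,\Xi]=0$, it follows that
$$\mathbb E\big[|a^\top(M\Xi+Q)|^\alpha-|a^\top M\Xi|^\alpha\big]\ge c_\alpha\mathbb E|a^\top Q|^\alpha\ge c_\alpha(p\,a^\top Ca/2)^{\alpha/2}.$$
The mean value theorem gives a uniform upper bound, because $\alpha-1<2$. This proves the corollary. ∎

For Proposition 4.3, take $A=I$, $\mu=1/2$, $L=2$, and enlarge $R$ so that $R\ge5K_\varepsilon/\mu$. Choose a unit vector $a$ with $a^\top Ca>0$. Let $\Psi'\ge0$ be a nonzero smooth bump supported in $(R,R+1)$, with $|\Psi''|\le1/2$. Then $T=0$ and $\mathcal J>0$.

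Run SCAFFOLD from zero on the quadratic part, with $\gamma HL\le1/2$. Its client mean follows minibatch SGD and stays within $K_\varepsilon/\mu$ of zero. If $|\xi_c|\le6K_\varepsilon$ at the start of a round, then $|y_c|\le8\gamma HK_\varepsilon\le4K_\varepsilon/L$ throughout that round. The new control is minus the round average of $Ay_c+e_c$, so it again has norm at most $6K_\varepsilon$.

All iterates thus remain in the ball of radius $R$, where $\nabla f$ is linear. The chain for $f$ coincides with this centered linear chain, so its unique invariant law [5] has mean zero. The same argument applies to FedAvg [6] and minibatch SGD. Part 2 now follows from (7) and Corollary 4.2. ∎

### B.3 Proof of Theorem 4.4

All constants in this proof are uniform in $p\le0.45$. For functions on $[0,\infty)$, set $(\mathcal PF)(s)=\mathbb EF(s|M|)$. Let $k_0(s)=\min(s^3,s)$.

*One-round contribution.* We have $\mathbb E|\Xi|\le\mathbb E|Q|/(1-2/e)\le K\sqrt p$, and hence $\mathbb E[|Q|^2(|M\Xi|+|Q|)]\le Kp^{3/2}$. Expand $\psi$ to second order about $tM\Xi$. The linear term has mean zero. With $s=|t|\sqrt p$, this gives $\Delta_\psi(t)=\frac12s^2T[C_N]+O(s^3)$. Since $\psi$ is Lipschitz, also $|\Delta_\psi(t)|\le Ks$. Thus

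$$
\Delta_\psi(t)=\tfrac12s^2\mathbf 1_{s\le1}T[C_N]+O(k_0(s)).\tag{B.6}
$$

*Summation of errors.* By Lemma A.1, $\mathcal Ph(s)\le\min(s^2,2s/e)$. Therefore $h-\mathcal Ph\ge k_1/4$, where $k_1(s)=s\mathbf 1_{s\ge1}$. Telescoping gives $\sum_j\mathcal P^jk_1(s)\le4s^2$. Since $k_0(s)=\int_0^12t^2k_1(s/t)\,dt$, we obtain

$$
\sum_{j\ge0}\mathcal P^jk_0(s)\le8s^2.\tag{B.7}
$$

*Summation of the main term.* Let $F(s)=(s^2-s^\alpha)_+/p$. Because $\alpha-2\le\min(1,10p)$, the function $F$ is uniformly bounded, and

$$
0\le F(s)-\frac{s^2-s^\alpha}p\le10s^4.\tag{B.8}
$$

The operator $I-\mathcal P$ maps $s^2/p$ to $s^2$ and annihilates $s^\alpha$. Using (B.8) for $s\le1$ and boundedness of $F$ for $s>1$, we find
$$(I-\mathcal P)F(s)=s^2\mathbf 1_{s\le1}+O(k_0(s)).$$
Also $\mathcal P^jF\to0$, since $F(s)\le s^2/p$. Combining this with (B.3), (B.6) and (B.7) gives
$$\mathbb E\psi(t\Xi)=\tfrac12F(|t|\sqrt p)\,T[C_N]+O(pt^2).$$

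*Assembly.* The vector $E_G$ is centered given $(G,\Xi)$, so $\mathbb E\psi(Y)=\mathbb E\psi(-\gamma G\Xi)+O(\delta^2)$. Both $\mathbb E(pG)^2$ and $\mathbb E(pG)^\alpha$ equal $2+O(p)$. As $\delta\le1$, (B.8) yields $\mathbb EF(\delta pG)=2F(\delta)+O(\delta^2)$. Hence
$$\mathbb E\psi(Y)=F(\delta)T[C_N]+O(\delta^2).$$
Proposition A.5 and (4) now give (9).

For $p=\sqrt{\mu\gamma}$, (5) gives $1-\delta^{\alpha-2}=(p/m)\log(1/\delta)+O(p^2\log^2\gamma)$. Since $\log(1/\delta)=\frac34\log(1/\gamma)+O(1)$, (10) follows. ∎

## Appendix C The transition to single-client bias

### C.1 A common closing estimate

Let $\vartheta$ be any random client array, and put $\mathcal H=\mathbb E\langle h(|\theta_c-\vartheta_c|)\rangle$. For $0\le s\le1$,

$$
\Big|b+\tfrac12A^{-1}T\big[\mathbb E\langle\vartheta\vartheta^\top\rangle\big]\Big|\le K\Big\{\mathbb E\langle|\vartheta_c|^{2+s}\rangle+\mathcal H+\|\vartheta\|_2\sqrt{\mathcal H}\Big\}.\tag{C.1}
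$$

Indeed, $|\varphi(y)|\le K|y|^{2+s}$, and
$$|\psi(y+y')-\psi(y)|\le K\{|y'|\min(1,|y|)+h(|y'|)\}\le K\{|y|\sqrt{h(|y'|)}+h(|y'|)\}.$$
Insert these bounds into (A.3) and apply Cauchy–Schwarz.

For the quadratic chain, let $\mathbf R_n=p\sum_{i<n}P^i$. The disagreement of a client at time $0$ is

$$
y^\circ=X_{-1}-\mathbf R_Gu^\circ,\qquad X_{-1}=-\gamma\sum_{n=1}^GP^{n-1}e_{-n}.\tag{C.2}
$$

Over a round of length $H$, its control evolves as $u^{\circ+}=\mathbf Mu^\circ+\mathbf Q$, where $\mathbf M=I-\mathbf R_H$ and $\mathbf Q=-\gamma\sum_{i=1}^HP^{H-i}e_i$.

### C.2 Proof of Theorem 4.5(i)

Here $\tau\to0$, $p=o(\tau)$ and $\delta^2=\gamma\tau$. Set $n_*=m^{-1}\log(1/\delta)$, so that $2\tau n_*\to\lambda/m$. Constants may depend on $\lambda$.

*Comparison with the quadratic chain.* We have
$$g_c-Ay_c^\circ=A(y_c-y_c^\circ)+\psi(\theta_c)-\langle\psi(\theta)\rangle.$$
Subtract the two versions of (A.6), and use Lemma A.4 with $q=1$ together with (A.3). This gives $\mathbb E\langle|y_c-y_c^\circ|\rangle\le K\tau\{\mathbb E\langle|y_c-y_c^\circ|\rangle+\gamma\}$. Hence

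$$
\mathbb E\langle|y_c-y_c^\circ|\rangle=o(\gamma).\tag{C.3}
$$

*Expansion by rounds.* Taylor expansion of $P^i$ gives $\|\mathbf M-MI\|\le L\tau(pH)^2$ and

$$
\mathbf M=MI+\tfrac12\tau\,pH(pH-p)A+O(\tau^2(pH)^3).\tag{C.4}
$$

Thus $\mathbb E\|\mathbf M\|^2\le1+K\tau$. For $1\le t\le3$, we also have $\mathbb E\|\mathbf M\|^t\to\rho_0(t):=\mathbb E|1-E|^t$, where $E$ is standard exponential. Note that $\rho_0(1)<1$, $\rho_0(2)=1$ and $\rho_0'(2)=m$.

Unrolling (C.2) yields $y^\circ=\sum_{j\ge-1}X_j$, with $X_j=-\mathbf R_G\mathbf M_1\cdots\mathbf M_j\mathbf Q_{j+1}$ for $j\ge0$. Given the coins, these vectors are independent and centered. By (A.1), $\|X_{-1}\|_4\le K\delta$, and for $j\ge0$,
$$\mathbb E[|X_j|^4\mid\omega]^{1/4}\le\varsigma_j:=K\gamma\,pG\sqrt{H_{j+1}}\prod_{i\le j}\|\mathbf M_i\|,\qquad\mathbb E\varsigma_j^t\le K\delta^t(\mathbb E\|\mathbf M\|^t)^j.$$

Fix $\epsilon\in(0,1)$. Choose $s\in(0,1)$ so small that, for all sufficiently small $\gamma$,
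$$\mathbb E\|\mathbf M\|^{2+s}\le e^{sm(1+\epsilon)},\qquad\mathbb E\|\mathbf M\|^{2-s}\le e^{-sm/(1+\epsilon)}.$$
Let $y^{(1)}=\sum_{j\le(1-\epsilon)n_*}X_j$. Minkowski's inequality gives

$$
\mathbb E|y^{(1)}|^{2+s}\le Kn_*^3\,\delta^{2+s\epsilon^2}=o(\gamma).\tag{C.5}
$$

Conditional Jensen's inequality and subadditivity of $h(\sqrt\cdot)$ give
$$\mathbb Eh(|y^\circ-y^{(1)}|)\le\sum_{j>(1-\epsilon)n_*}\mathbb Eh(\varsigma_j).$$
For $j\le(1+\epsilon)n_*$, use $h(\varsigma)\le\varsigma^2$. These terms total at most $K\delta^2(\epsilon n_*+1)$. For larger $j$, use $h(\varsigma)\le\varsigma^{2-s}$. These terms total at most $K_s\delta^2$. Together with (C.3), this gives

$$
\mathbb E\langle h(|y_c-y_c^{(1)}|)\rangle\le K\epsilon\gamma+o(\gamma),\tag{C.6}
$$

with $K$ independent of $\epsilon$.

*Covariance of the retained rounds.* Work in an eigenbasis of $A$, with eigenvalues $a_i$. Since $\mathbb E[(1-E)E^2]=-4$ and $p=o(\tau)$, (C.4) gives
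$$\mathbb E[\mathbf M_{ii}\mathbf M_{ll}]=1-2\tau(a_i+a_l)+o(\tau).$$
Moreover, $\mathbb E[(\mathbf R_G)_{ii}(\mathbf R_G)_{ll}]\to2$ and $\mathbb E\mathbf Q\mathbf Q^\top=\gamma\tau(C_N+o(1))$. Orthogonality of the $X_j$ produces a Riemann sum with mesh $2\tau$:

$$
\gamma^{-1}\mathbb Ey^{(1)}y^{(1)\top}=\int_0^{(1-\epsilon)\lambda/m}e^{-tA}C_Ne^{-tA}dt+o(1).\tag{C.7}
$$

*Completion.* By (A.7) and (A.8),
$$|D|\le K\mathcal S\langle|y_c^{(1)}|^2\rangle+K\mathcal S\langle h(|y_c-y_c^{(1)}|)\rangle.$$
Apply $h(t)\le t^{1+s/2}$ and Jensen's inequality to the first term, and $h(t)\le t$ to the second. Equations (C.5) and (C.6) give $\mathbb Eh(|D|)\le K\epsilon\gamma+o(\gamma)$.

Take $\vartheta_c=z^\circ+y_c^{(1)}$. Then $\theta_c-\vartheta_c=(z-z^\circ)+D+(y_c-y_c^{(1)})$, so $\mathcal H\le K\epsilon\gamma+o(\gamma)$. Since $y^{(1)}$ has zero sum,
$$\langle\vartheta\vartheta^\top\rangle=z^\circ z^{\circ\top}+\langle y^{(1)}y^{(1)\top}\rangle.$$
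The right side of (C.1) is at most $K\sqrt\epsilon\,\gamma+o(\gamma)$. Insert (C.7) and $\mathbb Ez^\circ z^{\circ\top}=(\gamma/N)S_C+O(\gamma^2)$. Letting $\gamma\to0$ and then $\epsilon\to0$ proves (11). ∎

### C.3 Proof of Theorem 4.5(ii)

If $\tau<1/\log(1/\gamma)$, then $\gamma^{c\tau}\ge e^{-c}$, and (12) follows from (A.3). Assume therefore that $\tau\ge1/\log(1/\gamma)$, which implies $p\le1/2$. Put $\bar\tau=\max(1,\tau)$.

*A moment above two.* Consider one client of the quadratic chain in an eigendirection of $A$ with eigenvalue $a$. Its scalar state $(y,u)$ moves to $(\hat y,u)$ or to $(0,u+\hat y)$, where $\hat y=(1-\gamma a)y-pu-\gamma e$. Define
$$V=\gamma+y^2+u^2+\beta yu,\qquad\mathcal D=y^2+u^2/\bar\tau^2,\qquad\beta=c_1\tau/\bar\tau^2,$$
with $c_1=\min\{1,\mu/(2(1+L)^2)\}$. Since $\beta\le1$, we have $V\asymp\gamma+y^2+u^2$.

After one step, $V^+=\gamma+\hat y^2+u^2+\{\beta+(2-\beta)\omega\}\hat yu$. Conditionally on the present state,
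$$\mathbb E[V^+-V]\le-\gamma\mu y^2-\tfrac12\beta pu^2+\beta(p+\gamma L)|yu|+K\gamma^2.$$
By Young's inequality, the cross term is at most $\frac14\beta pu^2+c_1(1+L)^2\gamma y^2$. As $\beta p=c_1\gamma/\bar\tau^2$, we obtain
$$\mathbb E[V^+-V]\le-c\gamma\mathcal D+K\gamma^2.$$

Next, $|V^+-V|\le2\omega|yu|+K|\hat y-y|\sqrt V$. Therefore
$$\mathbb E(V^+-V)^2\le KV\{(p+\gamma^2)y^2+p^2u^2+\gamma^2\}.$$

Let $\eta=c_2\min(1,\tau)$ with $c_2\le1/2$. Then $\eta p\le c_2\gamma$ and $\eta p^2\le c_2\gamma/\bar\tau^2$. Apply the inequality
$$t^{1+\eta}\le1+(1+\eta)(t-1)+\eta(t-1)^2\qquad(t\ge0)$$
to $t=V^+/V$. For a sufficiently small constant $c_2$, and after decreasing $c$,
$$\mathbb E(V^+)^{1+\eta}\le V^{1+\eta}+V^\eta(-c\gamma\mathcal D+K\gamma^2)\le\Big(1-\frac{c'\gamma}{\bar\tau^2}\Big)V^{1+\eta}+K\gamma^2(\gamma\bar\tau^2)^\eta.$$
The last step uses $\mathcal D\ge\frac23(V-\gamma)/\bar\tau^2$ and distinguishes whether $V$ exceeds a large multiple of $\gamma\bar\tau^2$. Iterating from zero and applying Fatou's lemma gives $\mathbb EV^{1+\eta}\le K(\gamma\bar\tau^2)^{1+\eta}$ in stationarity.

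For $\tau\le1$, this yields $\|y_c^\circ\|_{2+2\eta}\le K\sqrt\gamma$. For $\tau>1$, the same bound follows from (C.2), because $\|\mathbf R_G\|\le1/(\mu\tau)$ and $\|X_{-1}\|_4\le K\sqrt\gamma$. Consequently,

$$
\mathbb E\langle|\theta_c^\circ|^{2+2\eta}\rangle\le K\gamma^{1+\eta},\qquad\mathbb E|\xi^\circ|_N^2\le K\gamma\bar\tau^2/\tau^2\le K\gamma\log^2\gamma.\tag{C.8}
$$

*Completion.* Apply (A.2) to $\theta-\theta^\circ$, with $\mathsf d=\nabla f(\theta)-\nabla f(\theta^\circ)+\psi(\theta^\circ)$. Stationarity gives
$$\|\theta-\theta^\circ\|_2\le(1-\gamma\mu)\|\theta-\theta^\circ\|_2+\gamma\|\psi(\theta^\circ)\|_2.$$
Since $|\psi(y)|^2\le K|y|^{2+2\eta}$, it follows that $\|\theta-\theta^\circ\|_2^2\le K\gamma^{1+\eta}$.

Applied to the quadratic chain itself, (A.2) shows that $\Sigma=\mathbb E\langle\theta^\circ\theta^{\circ\top}\rangle$ satisfies
$$\Sigma=P\Sigma P+\gamma^2C-\gamma^2\mathbb E\langle\xi^\circ\xi^{\circ\top}\rangle.$$
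By (C.8), $\Sigma=\gamma S_C+O(\gamma^2\log^2\gamma)$. Finally, (C.1) with $\vartheta=\theta^\circ$ and $s=2\eta$ gives $|b-\gamma B_{11}|\le K\gamma^{1+\eta/2}$, which is (12). ∎
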